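## Reconstruction of expanding maps from conditional probabilities

Claude

*Autonomous unpublished manuscript*

**Summary.** We show that an expanding map of a closed manifold of any dimension $d$ can be recovered, up to smooth conjugacy, from the itinerary of one typical orbit. The condition is that the conditional probabilities of the past depend non-degenerately on the present point. For absolutely continuous measures it is open and dense among $C^r$ maps, $r\ge3$. On a torus with irreducible linear part it means exactly that the asymptotic variance of the potential is not zero. We prove an exponential inequality for the reconstruction error, over compact classes of such systems with $C^s$ map and potential, and for unknown fine partitions with controlled atoms and boundaries. For absolutely continuous measures it gives the rate $(\ln n/n)^{(s-k)/(2s+d)}$ in $C^k$ norm, which is minimax when $d\geq 2$ and $k\le s-1$.

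*Keywords*: exponential inequalities, expanding maps, smooth rigidity, minimax estimation.

*AMS classification*: 37A50, 37D20, 37C15, 62G05.

How much does the itinerary of a single orbit reveal about the system that produced it? Maume-Deschamps [MD] used exponential inequalities derived from [DP] to estimate conditional probabilities of symbols, and from them the potential of an expanding interval map or of a Gibbs measure. She also proposed a test for the vanishing of the asymptotic variance. There, as in the work on functionals and parametric families of Gibbs measures ([J], [DKLL]), the object estimated lives on the space of symbolic sequences. We ask for the system itself: the manifold, the map with its derivatives, and the points of the orbit. Takens' theorem [Ta] gives such a reconstruction from a smooth real-valued measurement, but symbols carry no coordinates.

On the circle, the distribution function of the absolutely continuous invariant measure supplies a coordinate. Rigidity in that case goes back to Shub and Sullivan [SS], and a quantitative version for periodic data is in [O]. In higher dimension the closest work is by Gogolev and Rodriguez Hertz [GRH]: for generic expanding maps, a topological conjugacy that respects the Jacobians of periodic orbits is smooth. That theorem is qualitative and starts from a homeomorphism. Using conditional probabilities as coordinates is the idea behind predictive states ([CY], [LSS]), for which [WS] gives rates of estimation of the predictive distribution. We know of no earlier convergence rate for reconstructing a map of dimension $d\geq2$ from its itinerary.

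To be precise, fix $s>1$ and write $s=s_0+\alpha$, with $s_0$ an integer and $0<\alpha\le1$. By $C^s$ we mean $C^{s_0,\alpha}$. Manifolds are closed, connected, Riemannian and of positive dimension. They are embedded in a Euclidean space, so that maps can be subtracted.

A *system* is a triple $\theta=(M,T,g)$, where $T:M\to M$ and $g:M\to(0,1)$ are $C^s$ and, for some $\lambda>1$,
$$|DT\,v|\ge\lambda|v|,\qquad \sum_{Ty=x}g(y)=1 .$$
The transfer operator $\mathcal Lf(x)=\sum_{Ty=x}g(y)f(y)$ has a unique fixed probability $\mu$, the Gibbs measure of the potential $g$. A $C^{s+1}$ expanding map has a positive $C^s$ invariant density $\varrho$ (see [GRH, Theorem 3.1]). Its *natural system* is given by $g=\varrho/(|\det DT|\,\varrho\circ T)$, and then $\mu=\varrho\,\mathrm{vol}$. For a diffeomorphism $H:M\to M'$ we put $H_*\theta=(M',HTH^{-1},g\circ H^{-1})$ and call $H$ a *conjugacy* from $\theta$ to $H_*\theta$.

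A *partition* $\mathcal P$ consists of disjoint nonempty open sets $A_1,\dots,A_\ell$ such that $Z=M\setminus\bigcup A_a$ is $\mu$-null. No Markov property is required. Its cylinders are the sets $A_u=\bigcap_j T^{-j}A_{u_j}$, for finite words $u$. It is *generating* if their diameters tend uniformly to $0$ with the length of $u$. We draw $x$ from $\mu$ and observe only the symbols
$$X_0,\dots,X_{n-1},\qquad T^jx\in A_{X_j}.$$

Let $g^{(m)}=\prod_{j<m}g\circ T^j$, and let $\psi_w$ be the local inverse branches of $T^m$. The vector
$$p_m(x)=\big(g^{(m)}(\psi_wx)\big)_w$$
lists the conditional probabilities of the possible pasts of length $m$, given the present point $x$.

**Definition 1** A system is *observable* if, for some $m$, the derivative $Dp_m$ is injective at some point.

The system will belong to a class $\mathcal K$ of the following kind.

**Assumption 1** The systems of $\mathcal K$ are observable and are carried by finitely many manifolds. They share an expansion constant $\lambda$ and constants $R,\beta$ such that
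$$\|T\|_{C^s}\le R,\qquad\|\ln g\|_{C^s}\le R,\qquad \mu(B(x,r))\ge r^\beta/R\quad(x\in M,\ r\le 1).$$
The class is closed, hence compact, for $C^1$ convergence of $(T,g)$.

**Definition 2** Let $\rho,\kappa>0$ and let $\omega(r)\to0$ as $r\to0$. A partition has *type* $(\rho,\kappa,\omega)$ if its atoms have diameter at most $\rho$ and measure at least $\kappa$, and $\mu\{\operatorname{dist}(\cdot,Z)<r\}\le\omega(r)$ for all $r$.

**Remarks 1** When the measures have densities bounded below, one may take $\beta=d=\dim M$. For any $\rho$, a generating partition becomes one of type $(\rho,\kappa,\omega)$, for some $\kappa$ and $\omega$, when the itinerary is read in long enough overlapping blocks.

Our main result is Theorem 1.2.6. For $\rho$ small, an estimator that knows only $\mathcal K$ and the type of the partition recovers $T$ and $g$, up to a conjugacy bounded in $C^s$, with $C^k$ error
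$$O\big((\ln n/n)^{\frac{s-k}{2s+\beta}}\big),\qquad 0\le k<s .$$
For $\beta=d$ this is Stone's rate [St] for regression with observed covariates. Up to the choice of coordinates, the symbols therefore give the same rate as $n$ known points together with noisy measurements of their images.

In Section 1.1 we show that the law of the itinerary through a generating partition determines the system if and only if the system is observable. For $C^\infty$ natural systems, one of them observable, we show that every measurable isomorphism is smooth. Section 1.2 contains the estimator and the exponential inequality. Section 1.3 proves the lower bound. Section 1.4 treats genericity and the link with the asymptotic variance.

### 1.1 Observability and rigidity via conditional probabilities

We use the following classical facts ([Sh], [PU], [B]).

- $T$ is a covering of degree at least $2$, with a nonempty finite set of fixed points. Every nonempty open set is mapped onto $M$ by some iterate.
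- For some $r_0>0$, $T$ expands distances up to $r_0$ by the factor $\lambda$. On balls of radius $r_0$, the inverse branches of $T^j$ are defined and contract by $\lambda^{-j}$. In particular, partitions of diameter at most $r_0$ are generating.
- A map $T'$ that is $C^1$-close to $T$ is conjugate to it by a homeomorphism, which tends to the identity as $T'\to T$.
- $\mu$ is invariant and ergodic, has full support, and depends continuously on $(T,g)\in C^1$. Moreover
$$\|\mathcal L^jf-\mu(f)\|_\infty\le C\xi^j\operatorname{Lip}(f),\qquad \xi<1.\tag{1.1}$$

The constants $r_0,C,\xi$ are uniform under common bounds on $\lambda$, $\|T\|_{C^s}$ and $\|\ln g\|_{C^s}$. The orbit read backwards is a Markov chain with kernel $\mathcal L$. Thus (1.1) and [MD, Proposition 1.1.1] give
$$\mathbb P\Big(\Big|\frac1n\sum_{j<n}f(T^jx)-\mu(f)\Big|>t\Big)\le 2e^{-cnt^2/\operatorname{Lip}(f)^2}.\tag{1.2}$$
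We also use the interpolation inequality
$$\|f\|_{C^k}\le C\|f\|_\infty^{1-k/s}\|f\|_{C^s}^{k/s},\qquad 0\le k<s.\tag{1.3}$$

The first lemma adapts the construction of an invariant distribution in [GRH, Section 4].

**Lemma 1.1.1** *For $m$ large, $E(x)=\ker Dp_m(x)$ is independent of $m$ and has constant dimension. It satisfies $DT\,E(x)=E(Tx)$ and $E\subset\ker dg$. Hence the system is observable if and only if $p_m$ is an immersion everywhere for large $m$.*

*Proof.* The functions $g\circ\psi$, with $\psi$ an inverse branch of order $1,\dots,m$, are ratios of sums of components of $p_m$. Conversely, the components of $p_m$ are products of these functions. So $E_m=\ker Dp_m$ is the common kernel of the forms $d(g\circ\psi)$. It decreases with $m$, and
$$E_{m+1}(Tx)\subset DT\big(E_m(x)\cap\ker dg(x)\big).$$
Let $e=\min_{m,x}\dim E_m(x)$. The sets $U_m=\{\dim E_m=e\}$ are open, one of them is nonempty, and $TU_m\subset U_{m+1}$. Hence $U_m=M$ for large $m$. Comparing dimensions in the inclusion gives the rest. ∎

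**Theorem 1.1.2** *Let $\theta$ be observable, let $\theta'$ be any system, and let $h:(M',T',\mu')\to(M,T,\mu)$ be an isomorphism of measure preserving transformations. Assume one of the following:*

*(a) $h$ sends a generating partition to a generating partition, modulo null sets;*

*(b) $\theta$ and $\theta'$ are the natural systems of $C^\infty$ maps.*

*Then $h$ agrees almost everywhere with a $C^s$ conjugacy, which is $C^\infty$ in case (b).*

Case (a) applies whenever two generating partitions give itineraries with the same law. Case (b) is a higher-dimensional version of the measurable rigidity theorem of [SS].

*Proof. Step 1: $h$ is made of finitely many smooth pieces.* An isomorphism preserves the conditional measures on the fibres of $T^m$. So for almost every $x$, it maps $T'^{-m}x$ bijectively onto $T^{-m}(hx)$ and preserves the weights. In particular $g\circ h=g'$, and $p_m(hx)$ is a permutation of $p'_m(x)$.

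Take $m$ such that $p_m$ is an immersion. Cover $M$ by finitely many balls on which $p_m$ has a $C^s$ left inverse, which we extend to the whole Euclidean space. Sort the points $x$ according to a small ball containing $x$, a ball containing $hx$, and the permutation. This splits $M'$, modulo a null set, into finitely many measurable sets $Q$ with $h=F_Q$ on $Q$. Each $F_Q$ is $C^s$, or $C^\infty$ in case (b), on the $2r$-neighbourhood of $Q$, for some small $r>0$.

*Step 2: $h$ agrees almost everywhere on some open set with one $F_Q$.* In case (a), let $\Omega$ be the support of the common law of the itineraries. Let $\pi:\Omega\to M$ and $\pi':\Omega\to M'$ be the coding maps, which are continuous. The finitely many closed sets $\{\pi'\in\overline Q,\ \pi=F_Q\circ\pi'\}$ have a union of full measure, so they cover $\Omega$. One of them therefore contains a cylinder, which corresponds to a nonempty open subset of $M'$.

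In case (b), write $Q(x)$ for the piece containing $x$. The smooth maps $TF_Q$ and $F_{Q'}T'$ agree on $Q\cap T'^{-1}Q'$, so they have the same infinite jet at its density points. Hence, for almost every $x$, every $N$ and all $y$ near $x$,
$$\operatorname{dist}\big(TF_{Q(x)}y,\ F_{Q(T'x)}T'y\big)\le C_N\operatorname{dist}(x,y)^N .$$
Take a stationary random backward orbit $(x_{-j})$ of $T'$. Let $\psi_j$ be the corresponding branches on $U=B(x_0,r)$, and put $\Phi_j=T^jF_{Q(x_{-j})}\psi_j$. As in Sternberg's linearization argument,
$$\operatorname{dist}(\Phi_{j+1},\Phi_j)\le C_N\|DT\|_\infty^j\,\lambda'^{-jN}.$$
Taking $N$ large, we see that $\Phi_j$ converges uniformly to a continuous map $\Phi$.

Now draw $y$ from $\mu'$ conditioned on $U$. By bounded distortion, the law of $\psi_jy$ is at most $C\mu'$. The law of $x_{-j}$ is $\mu'$, and $\operatorname{dist}(\psi_jy,x_{-j})\to0$ uniformly. Approximating the sets $Q$ from inside by compact sets shows that $Q(\psi_jy)=Q(x_{-j})$ with probability tending to one. On that event $\Phi_j(y)=h(y)$. So, for almost every backward orbit, $h=\Phi$ almost everywhere on $U$. The relatively closed sets $\{y\in U\cap\overline Q:\Phi(y)=F_Q(y)\}$ then cover $U$, and one of them has interior.

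*Step 3: conclusion.* For every inverse branch $\psi$ of $T'^j$ we have $h=T^jh\psi$ almost everywhere. Some iterate maps the open set of Step 2 onto $M'$. Thus $h$ agrees almost everywhere with a map $H:M'\to M$ of the stated regularity. This map is onto, and $HT'=TH$, $g\circ H=g'$.

The set where $DH$ has maximal rank is open and forward invariant, so the rank is constant. Being onto, $H$ is a submersion. By continuity, $H$ maps $T'^{-1}x$ bijectively onto $T^{-1}(Hx)$ for every $x$. So $T'$ maps each fibre of $H$ injectively into a fibre. If the fibres had positive dimension, their volumes would grow exponentially under iteration, whereas they are bounded. Hence $H$ is a covering.

The lift of $\mu$ that weights the points of each fibre equally is fixed by $\mathcal L'$, so it equals $\mu'$. Since $H$ is injective on a set of full measure, the covering has one sheet. ∎

Observability is also necessary.

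**Proposition 1.1.3** *Let $\theta$ be non-observable and let $\mathcal P$ be a generating partition. There are systems $(M,T',g)$ arbitrarily $C^1$-close to $\theta$, with generating partitions giving the same law of the itinerary, such that $T'$ is not $C^1$-conjugate to $T$.*

*Proof.* Let $o$ be a fixed point. Since $p_m$ has constant rank, there are $C^s$ coordinates $(u,v)$ centred at $o$ in which $E=\ker du\ne0$. Let $\chi$ be a cut-off function equal to $1$ near $o$, and put
$$S_t(u,v)=(u,(1+t\chi(u,v))v),\qquad T_t=S_tT.$$
For small $t$, $(M,T_t,g)$ is a system. Let $h_t$ be the homeomorphism near the identity with $h_tT=T_th_t$.

Define $y_j(t)$ by $T_t^jy_j(t)=T^jx$ and $y_j(0)=x$. The maps $T_t$ preserve $E$, and $\partial_tT_t\in E$. So the path $y_j$ is tangent to $E$, and $g$ is constant along it. As $y_j(t)\to h_t(x)$, we get $g\circ h_t=g$. Therefore $h_t$ sends $\mu$ to the Gibbs measure of $(M,T_t,g)$, and $h_t\mathcal P$ gives the same law as $\mathcal P$.

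Finally, $|\det DT_t(o)|=(1+t)^{\dim E}|\det DT(o)|$. For small $t\neq0$ this differs from the Jacobian of $T$ at each of its fixed points. ∎

### 1.2 Reconstruction of the dynamical system

Let $\mathcal K$ satisfy Assumption 1. In this section $C$ and $c$ denote positive constants depending only on $\mathcal K$. By Lemma 1.1.1 and compactness, we may fix $m$ with $|Dp_m\,v|\ge c|v|$ throughout $\mathcal K$.

If $H$ is a $C^1$ conjugacy between two members of $\mathcal K$, then locally $p'_m\circ H=p_m$, after reordering the branches. This bounds $DH$, and the inverse function theorem then bounds $H$ in $C^s$. So there is a constant $K$ such that
$$\|H^{\pm1}\|_{C^s}\le K\tag{1.4}$$
for all these conjugacies.

#### 1.2.1 Typicality and a first estimate

Frequencies of words of a fixed length locate the system to any fixed accuracy.

**Proposition 1.2.1** *Fix $\eta>0$ and a type $(\rho,\kappa,\omega)$ with $\rho\le r_0$. From $n$ symbols one can compute $\theta_0\in\mathcal K$ and a partition $(A^0_a)$ of this type with the following property. For all $\theta\in\mathcal K$ and all $(A_a)$ of this type, with probability at least $1-C'e^{-c'n}$, some diffeomorphism $H$ satisfies (1.4) and*
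$$\|H_*\theta-\theta_0\|_{C^1}\le\eta,\qquad H(A_a)\cap A_a^0\ne\emptyset\ \text{ for all }a.\tag{1.5}$$
*The constants $C',c'>0$ depend only on $\mathcal K$, $\eta$ and the type.*

*Proof.* We claim that, for some $k$, two pairs (system, partition) are related as in (1.4) and (1.5) whenever their laws of $k$-blocks are within $1/k$ in total variation.

Otherwise there are two sequences of pairs violating this for $k=1,2,\dots$ Consider one of them, $(\theta_k,\mathcal P^k)$. Along a subsequence, the manifold and the number of atoms are constant, $\theta_k\to\theta$, and $Z_k\to Z$ in the Hausdorff metric. Since $\mu_k\to\mu$, the modulus $\omega$ gives $\mu(Z)=0$.

Each compact connected subset of $M\setminus Z$ eventually lies in a single atom. After a diagonal extraction, the label of that atom stabilizes on each component of $M\setminus Z$. This defines open sets $A_a$ of diameter at most $\rho$. Every compact subset of a cylinder $A_u$ eventually lies in $A_u^k$, so $\liminf\mu_k(A^k_u)\ge\mu(A_u)$. For words of a given length both families of measures sum to one, so $\mu_k(A_u^k)\to\mu(A_u)$. In particular $\mu(A_a)\ge\kappa$.

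Treat the second sequence in the same way. The two limits have generating partitions and the same law. Theorem 1.1.2 gives a conjugacy $H$ between them that matches the atoms modulo null sets. It satisfies (1.4), and it satisfies (1.5) for the $k$-th pairs when $k$ is large. This proves the claim.

The estimator is any pair whose law of $k$-blocks is within $1/(2k)$ of the empirical law. It remains to show that the true pair qualifies. Put
$$\chi_a=\min\big(1,\operatorname{dist}(\cdot,M\setminus A_a)/r\big),\qquad f_u=\prod_{j<k}\chi_{u_j}\circ T^j .$$
The functions $f_u$ are uniformly Lipschitz, $f_u\le\mathbf 1_{A_u}$, and $\sum_u\mu(f_u)\ge1-k\omega(r)$. So the distance between the empirical and true laws is at most $k\omega(r)$ plus the sum of the deviations of the time averages of the $f_u$. Choose $r$ with $k\omega(r)\le1/(4k)$ and apply (1.2). ∎

#### 1.2.2 Conditional probabilities as coordinates

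We take $\rho=\eta$, to be fixed later, and apply Proposition 1.2.1 to the symbols $X_j$ with $j\ge n/2$. Write $\theta_0=(M,T_0,g_0)$ for the result, and choose points $z_a\in A_a^0$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\eta$, uniformly in everything else.

For a system close to $\theta_0$, we index the inverse branches by those of $T_0$ that they continue. Write $p=p_m$ and $P=p_{m+1}$. The same objects are written $p^0,P^0$ for $\theta_0$ and $p',P'$ for $\theta'$. They are defined on small balls. A change of ball permutes their coordinates, and all our constructions respect these permutations. Vectors carry the maximum norm.

Choose a field of linear maps $\Lambda(x)$, with values in $T_xM$, such that
$$\|\Lambda\|_{C^s}\le C,\qquad\|\Lambda\,Dp^0-\mathrm{Id}\|\le1/4 .$$
To construct it, take left inverses of $Dp^0$ at the points of a fine net, glue them by a smooth partition of unity, and project onto $T_xM$. Call a system *normal* if
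$$\Lambda(x)\big(p(x)-p^0(x)\big)=0\quad\text{for all }x .$$

**Lemma 1.2.2** *Let $\theta\in\mathcal K$, and let $H$ satisfy (1.4) and $\|H_*\theta-\theta_0\|_{C^1}\le\eta$. For $\eta$ small, there is a diffeomorphism $G$, with $\|G^{\pm1}\|_{C^s}\le C$ and $\|G-\mathrm{id}\|_{C^1}=o(1)$, such that $(G^{-1}H)_*\theta$ is normal.*

*Proof.* Let $p$ belong to $H_*\theta$, and consider the equation
$$\Lambda(x)\big(p(\exp_xv)-p^0(x)\big)=0,\qquad v\in T_xM.$$
The left side is $o(1)$ at $v=0$. On a ball of fixed radius, its derivative in $v$ is within $1/2$ of the identity. The implicit function theorem gives a solution $v(x)=o(1)$, bounded in $C^s$. By (1.3), $\|v\|_{C^1}=o(1)$. Put $G(x)=\exp_xv(x)$. The conjugated system has conditional probabilities $p\circ G$, so it is normal. ∎

Let $\mathcal N$ be the set of all normal systems obtained in this way. It is known to the observer and contains $\theta_0$. Its members are bounded in $C^s$ and, by (1.3), are $o(1)$-close to $\theta_0$ in $C^1$. They expand by $\lambda_1=(1+\lambda)/2$, and their measures give mass at least $cr^\beta$ to balls of radius $r\le1$. Put
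$$\Delta(\theta,\theta')=\|P-P'\|_\infty .$$

**Lemma 1.2.3** *For $\theta,\theta'\in\mathcal N$, we have $\|T-T'\|_\infty+\|g-g'\|_\infty\le C\Delta(\theta,\theta')$.*

*Proof.* Let $y\in M$ and $x=Ty$, and let $y'$ be the $T'$-preimage of $x$ near $y$. The coordinates of $P(x)$ whose branches pass through $y$ form the vector $g(y)p(y)$, and their sum is $g(y)$. The same coordinates of $P'(x)$ form $g'(y')p'(y')$. Hence
$$|g(y)-g'(y')|+|p(y)-p'(y')|\le C\Delta .$$
Normality gives $\Lambda(y)p(y)=\Lambda(y)p'(y)$. Since $\operatorname{dist}(y,y')=o(1)$, we obtain
$$\tfrac12\operatorname{dist}(y,y')\le\big|\Lambda(y)(p'(y)-p'(y'))\big|=\big|\Lambda(y)(p(y)-p'(y'))\big|\le C\Delta .$$
The result follows because $Ty=T'y'$ and $T',g'$ are uniformly Lipschitz. ∎

From now on we work on the event (1.5). We identify the true system $\theta$ with its image in $\mathcal N$, and write $x_j$ for the image of the true orbit. Then $\operatorname{dist}(x_j,z_{X_j})=o(1)$ for every $j$.

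Any $\theta'\in\mathcal N$ can be used to *decode* the sample. Put $\hat x_{n-1}=z_{X_{n-1}}$, and let $\hat x_j$ be the $T'$-preimage of $\hat x_{j+1}$ nearest to $z_{X_j}$.

**Lemma 1.2.4** *The decoded orbit satisfies*
$$\operatorname{dist}(\hat x_j,x_j)\le C\Delta(\theta,\theta')+o(1)\,\lambda_1^{-(n-1-j)} .$$

*Proof.* Use downward induction on $j$. The branch of $T'^{-1}$ sending $T'x_j$ to $x_j$ sends $\hat x_{j+1}$ to a point $y$ with
$$\operatorname{dist}(y,x_j)\le\lambda_1^{-1}\big(\operatorname{dist}(\hat x_{j+1},x_{j+1})+C\Delta\big),$$
by Lemma 1.2.3. This recursion keeps the distances $o(1)$. Distinct preimages are uniformly separated, so $y=\hat x_j$. Summing the geometric series gives the bound. ∎

#### 1.2.3 The exponential inequality

A model with error $\delta$ decodes the orbit with error $C\delta$. Regressing the symbols on the decoded points would then have a bias $C\delta$, so nothing would be gained. We remove this bias by a projection, following Neyman's idea of orthogonal scores [N]. The point is that, in normal coordinates, the projection loses no information about the system.

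Since $p$ is a marginal of $P$, we can write $\Lambda p=\bar\Lambda P$, where $\bar\Lambda$ is $\Lambda$ composed with the marginalization map. Define the bounded field of projections
$$\Pi=\mathrm{Id}-DP^0\,(\Lambda Dp^0)^{-1}\bar\Lambda .$$
We have $\Pi\,DP^0=0$, and $\bar\Lambda(P-P')=0$ for normal systems. Hence, for $\theta,\theta'\in\mathcal N$ and $\operatorname{dist}(x,y)=o(1)$,
$$\Pi(P-P')=P-P',\qquad\big|\Pi(y)(P(x)-P(y))\big|\le o(1)\operatorname{dist}(x,y).\tag{1.6}$$

Let $\mathcal F_j$ be the $\sigma$-algebra generated by the $j$-th point of the original orbit. It increases as $j$ decreases, and $X_i$ is $\mathcal F_j$-measurable for $i\ge j$.

**Proposition 1.2.5** *There is $\delta_0\in(0,1/2)$, depending only on $\mathcal K$, such that the following holds for all small $\eta$. Let $\delta\le\delta_0$ and $0\le n_1<n_2\le\lceil n/2\rceil$. Let $\hat\theta\in\mathcal N$ be computed from the symbols of index at least $n_2$. From the symbols of index at least $n_1$, one can compute $\hat\theta^+\in\mathcal N$ such that*
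$$\mathbb P\big(\Delta(\hat\theta^+,\theta)>\delta\mid\mathcal F_{n_2}\big)\le C\delta^{-\beta}\exp\big(-c(n_2-n_1)\delta^{2+\beta/s}\big)$$
*on the event that (1.5) holds and $\Delta(\hat\theta,\theta)\le2\delta$.*

*Proof.* Put $n'=n_2-n_1$. We may assume that $n'\delta^{2+\beta/s}$ is large, since otherwise the bound is trivial. Decode the sample with $\hat\theta$. For $j\le n_2$, the point $\hat x_j$ is $\mathcal F_j$-measurable, and Lemma 1.2.4 gives
$$\operatorname{dist}(\hat x_j,x_j)\le\min(C_1\delta,\,o(1)).$$

*Residuals.* Let $J$ be the set of multiples of $m+1$ in $[n_1+m+1,n_2]$. For $j\in J$, let $w(j)$ be the branch of order $m+1$ that sends $x_j$ to $x_{j-m-1}$. It can be read from the data: it corresponds to the point of $T_0^{-m-1}\hat x_j$ nearest to $z_{X_{j-m-1}}$. The basis vector $e_{w(j)}$ has conditional expectation $P(x_j)$ given $\mathcal F_j$. For $\theta'\in\mathcal N$, set
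$$Y_j(\theta')=\Pi(\hat x_j)\big(e_{w(j)}-P'(\hat x_j)\big).$$
These vectors are bounded. By (1.6), for $\eta$ small,
$$Y_j(\theta')-Y_j(\theta)=(P-P')(\hat x_j),\qquad\big|\mathbb E(Y_j(\theta)\mid\mathcal F_j)\big|\le\delta/16.\tag{1.7}$$

*Number of visits.* Let $\varepsilon=c_1\delta^{1/s}$, with $c_1$ fixed below. Since $s>1$, we can choose $\delta_0$ so that $C_1\delta\le\varepsilon/2$ and $\varepsilon$ is small compared with $r_0$. Cover $M$ by at most $C\varepsilon^{-\beta}$ balls $B=B(z,\varepsilon)$.

Apply (1.1) to a Lipschitz bump supported in $B(z,\varepsilon/2)$ and equal to $1$ on $B(z,\varepsilon/4)$. For a suitable multiple $q\le C\ln(1/\varepsilon)$ of $m+1$, we get
$$\mathbb P\big(x_j\in B(z,\varepsilon/2)\mid\mathcal F_{j+q}\big)\ge c\varepsilon^\beta,\qquad j+q\le n_2 .$$
Split $J$ into progressions of step $q$. On each of them, the number of visits dominates a binomial variable. By Chernoff's bound, every ball $B$ contains $\hat x_j$ for at least $N=\lceil c_2n'\varepsilon^\beta\rceil$ times $j\in J$, except with probability
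$$Cq\,\varepsilon^{-\beta}\exp(-cn'\varepsilon^\beta/q).\tag{1.8}$$

*The estimator.* Let $J_B$ consist of the $N$ largest times $j\in J$ with $\hat x_j\in B$. Take for $\hat\theta^+$ any $\theta'\in\mathcal N$ such that
$$\Big|\frac1N\sum_{j\in J_B}Y_j(\theta')\Big|\le\frac\delta8\quad\text{for every ball }B.\tag{1.9}$$
If there are too few visits, or no such $\theta'$, keep $\hat\theta$.

Taken in decreasing order, the visit times are stopping times, and $Y_j$ is $\mathcal F_{j-m-1}$-measurable. So the centred residuals at these times, completed by zeros when visits are missing, are bounded martingale differences. By (1.7) and Azuma's inequality, the probability that there are enough visits but $\theta$ fails (1.9) is at most $C\varepsilon^{-\beta}e^{-cN\delta^2}$. Since $q\le C\delta^{-2}$ and $q\varepsilon^{-\beta}\le C\delta^{-\beta}$, this bound and (1.8) are both of the announced form.

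*Accuracy.* Suppose that $\theta$ and $\theta'$ both satisfy (1.9). By (1.7), $P-P'$ has an average of norm at most $\delta/4$ over $N$ points of each ball. With $\Delta=\Delta(\theta,\theta')$, inequality (1.3) gives
$$\Delta\le\delta/4+2\varepsilon\|D(P-P')\|_\infty\le\delta/4+C_2c_1\delta^{1/s}\Delta^{1-1/s}.$$
Fix $c_1\le1/(2C_2)$. If $\Delta>\delta$, the right side is at most $3\Delta/4$, which is impossible. ∎

Iterating this step gives the main theorem.

**Theorem 1.2.6** *Let $\mathcal K$ satisfy Assumption 1. There are $\rho,\delta_0,C,c>0$, depending only on $\mathcal K$, with the following property. For all $\kappa,\omega$ there are $C',c'>0$ and, for all $n$ and $0<\delta\le\delta_0$, estimators $\hat\theta=(\hat M,\hat T,\hat g)$ and $\hat x_j\in\hat M$ based on $X_0,\dots,X_{n-1}$. For every $\theta\in\mathcal K$ and every partition of type $(\rho,\kappa,\omega)$, with probability at least*
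$$1-C\delta^{-\beta}e^{-cn\delta^{2+\beta/s}}-C'e^{-c'n},$$
*there is a diffeomorphism $H:M\to\hat M$ with $\|H^{\pm1}\|_{C^s}\le C$ such that*
$$\|\hat T-HTH^{-1}\|_{C^k}+\|\hat g-g\circ H^{-1}\|_{C^k}\le C\delta^{1-k/s}\quad\text{for all integers }0\le k<s,$$
$$\operatorname{dist}(\hat x_j,HT^jx)\le C\delta\quad\text{for }0\le j\le n-C\ln(1/\delta).$$

*Proof.* Fix $\rho=\eta$ so small that the preceding statements hold and $\Delta(\theta_0,\cdot)\le\delta_0$ on $\mathcal N$. We may assume that $n\delta\ge4$. Let $I$ be the largest integer with $2^I\delta\le\delta_0$.

Moving leftwards from $\lceil n/2\rceil$, cut consecutive blocks of lengths $\lfloor n2^{-i-2}\rfloor$, for $i=I,I-1,\dots,0$. Start from $\theta_0$, and apply Proposition 1.2.5 on block $i$ with accuracy $2^i\delta$. The first estimate fails with probability at most $C'e^{-c'n}$. The later steps fail with total probability at most
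$$\sum_{i\ge0}C(2^i\delta)^{-\beta}\exp\big(-cn2^{-i-3}(2^i\delta)^{2+\beta/s}\big)\le C\delta^{-\beta}\exp\big(-cn\delta^{2+\beta/s}/8\big).$$
Outside these events, the last estimate satisfies $\Delta(\hat\theta,\theta)\le\delta$. Let $H$ be the composition of the conjugacies given by Proposition 1.2.1 and Lemma 1.2.2. Lemma 1.2.3 and (1.3) give the first inequality. Decoding the whole sample with $\hat\theta$ gives the second, by Lemma 1.2.4. ∎

**Corollary 1.2.7** *In the same setting, there are estimators for which, almost surely for large $n$, $\hat M$ is diffeomorphic to $M$ and the $C^k$ error above is at most $C(\ln n/n)^{(s-k)/(2s+\beta)}$. All the Lyapunov exponents of $(T,\mu)$ have strongly consistent estimators based on the symbols alone.*

*Proof.* Take $\delta=(A\ln n/n)^{s/(2s+\beta)}$ with $A$ large, and apply the Borel–Cantelli lemma.

The sum of the $i$ largest exponents is the limit, as $q\to\infty$, of
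$$\chi_{i,q}(\theta)=\frac1q\int\ln\|{\textstyle\bigwedge^i}DT^q\|\,d\mu .$$
Conjugation by $H$ changes $\chi_{i,q}$ by at most $C/q$. For fixed $q$, it is uniformly continuous on a $C^1$-compact set containing all the systems involved. So $\chi_{i,q(n)}(\hat\theta)$ converges to that sum if $q(n)\to\infty$ slowly enough. ∎

**Remark 2** In particular, $|\hat g(\hat x_j)-g(T^jx)|\le C\delta$. This estimates the potential along the orbit, and involves no conjugacy. The exponent of the rate does not depend on the shapes of the cylinders, which may be very eccentric. We make no claim of computational efficiency.

### 1.3 Optimality of the rate

Let $d\ge2$, and let $(M,T_0,g_0)$ be the natural system of a $C^\infty$ expanding map, with measure $\mu$. Let $\mathcal K_t$ be the set of systems on $M$ whose measure is $\mu$ and which satisfy $\|T-T_0\|_{C^s}+\|g-g_0\|_{C^s}\le t$. If $T_0$ is observable and $t$ is small, then $\mathcal K_t$ satisfies Assumption 1 with $\beta=d$.

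We follow the usual method of many hypotheses ([St], [Ts]). The new difficulty is that a change of coordinates might erase the perturbations.

Take a chart in which $\mu$ is Lebesgue measure. Let $Y$ be a smooth divergence-free vector field supported in the unit ball, constant and nonzero near $0$. For small $\varepsilon$, choose $N\asymp\varepsilon^{-d/2}$ points $y_i$, $\sqrt\varepsilon$-separated, in a fixed compact part of the chart. Given $a\in(0,1)$, let $S_i$ be the time-one map of $a\varepsilon^sY((y-y_i)/\varepsilon)$. It preserves $\mu$, and rescaling shows that $\|S_i-\mathrm{id}\|_{C^s}\le Ca$. Put
$$T_i=T_0S_i,\qquad g_i=g_0\circ S_i .$$
These systems belong to $\mathcal K_t$ when $a$ is small.

**Lemma 1.3.1** *Fix $a$, $K$ and an integer $0\le k\le s-1$. There are $b>0$ and $N_0$ such that the following holds for small $\varepsilon$. For each $i$, at most $N_0$ indices $j$ admit a diffeomorphism $H$ with*
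$$\|H^{\pm1}\|_{C^s}\le K,\qquad\|HT_i-T_jH\|_{C^k}\le b\,\varepsilon^{s-k}.\tag{1.10}$$

*Proof.* We shall choose a large integer $l$, and then $b\le1$. Constants written $C,c$ do not depend on $l$ or $b$. Here $o(1)$ refers to $\varepsilon\to0$ with $l$ fixed.

Since $k+1\le s$, left composition with a $C^s$ map is Lipschitz on bounded subsets of $C^k$. Telescoping (1.10) gives
$$\|HT_i^q-T_j^qH\|_{C^k}\le C_l\,b\,\varepsilon^{s-k}\le C_l\varepsilon,\qquad q\le l.\tag{1.11}$$
By (1.3), it follows that
$$\|HT_0^l-T_0^lH\|_{C^1}=o(1).\tag{1.12}$$
Let $z=T_0y_i$ and $\Gamma=\bigcup_{q=1}^lT_0^{-q}z$. We claim that $\operatorname{dist}(y_j,H\Gamma)\le C'_l\varepsilon$, for a large enough constant $C_l'$. Suppose not.

*Two expressions for $H$.* Choose two inverse branches $\psi_1,\psi_2$ of $T_0^l$ near $z$. The first goes from $z$ to $y_i$, and then stays at distance at least $r_0/2$ from $y_i$. The second stays at distance at least $r_0/2$ from $y_i$ at each of its $l$ steps. This is possible because every point has two preimages at least $r_0$ apart.

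Let $\phi$ be the branch of $T_0^{-1}$ with $\phi z=y_i$, and put $\tilde S=T_0S_i^{-1}\phi$. This map is the identity outside a ball $B(z,C_0\varepsilon)$, and it moves $z$ by at least $ca\varepsilon^s$. Near $z$, the maps $\psi_1\tilde S$ and $\psi_2$ are inverse branches of $T_i^l$.

By our supposition and (1.11), the $T_j$-orbits of the points of $H\psi_\nu B(z,C\varepsilon)$ avoid the support of $S_j$ for $l$ steps ($\nu=1,2$). Put $F_\nu=T_0^lH\psi_\nu$. On $B(z,C\varepsilon)$, inequality (1.11) gives
$$H=F_1\tilde S+f_1=F_2+f_2,\qquad\|f_\nu\|_{C^k}\le C_l\,b\,\varepsilon^{s-k}.$$
Therefore
$$F_1\tilde S-F_1=F_2-F_1+f_2-f_1.\tag{1.13}$$

*A finite difference.* Work in normal coordinates at $z$. Let $v_\nu$ be a unit vector that is most contracted by $D\psi_\nu(z)$, and put $\sigma_\nu=|D\psi_\nu v_\nu|\le\lambda^{-l}$. Choose the signs so that $\langle v_1,v_2\rangle\ge0$. Let $\nabla_\nu$ be the forward difference with step $C_0\varepsilon v_\nu$. Fix an integer $r>s$, and apply $\mathcal D=\nabla_1^r\nabla_2^r$ to (1.13) at $z$.

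All the grid points other than $z$ are fixed by $\tilde S$. By (1.12), $DF_1=DH+o(1)$. Thus
$$|\mathcal D(F_1\tilde S-F_1)|=|F_1\tilde Sz-F_1z|\ge ca\varepsilon^s .$$
We also have $|\mathcal Df_\nu|\le C\varepsilon^k\|f_\nu\|_{C^k}\le C_l\,b\,\varepsilon^s$.

To bound $\mathcal DF_\nu$, consider one line of the grid in the direction $v_\nu$. Its image under $\psi_\nu$ has diameter at most $C\sigma_\nu\varepsilon$. On this image, $H$ differs by at most $C(\sigma_\nu\varepsilon)^s$ from its Taylor polynomial $\bar H$ of degree $s_0$, taken in charts. By (1.12), $\|DT_0^l\|\le C/\sigma_\nu$ near $H\psi_\nu z$. The smooth map $T_0^l\bar H\psi_\nu$ has $r$-th differences at most $C_l\varepsilon^r$. Hence
$$|\mathcal DF_\nu|\le\big(C\sigma_\nu^{s-1}+o(1)\big)\varepsilon^s .$$
Altogether, $ca\le C\lambda^{-l(s-1)}+C_l\,b+o(1)$. This fails if $l$ is large and then $b$ is small. The claim is proved.

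*Counting.* Every $H$ in (1.10) satisfies $\operatorname{dist}(HT_0,T_0H)\le C\varepsilon$ in the uniform distance. By the Arzelà–Ascoli theorem, these maps fall into a bounded number of classes of diameter at most $r_0$. For $H,H'$ in the same class, expansion gives
$$\lambda\operatorname{dist}(H,H')\le\operatorname{dist}(H,H')+C\varepsilon ,$$
so $\operatorname{dist}(H,H')\le C\varepsilon$. By the claim, $y_j$ lies in one of a bounded number of balls of radius $O(\varepsilon)$. Each such ball contains at most one of the points $y_j$. ∎

**Theorem 1.3.2** *In the setting of this section ($d\ge2$), let $t,\rho,K>0$, and let $k$ be an integer with $0\le k\le s-1$. There are $\kappa,\omega$ and $c>0$ such that the following holds for large $n$. For every estimator $\hat T:M\to M$ based on $n$ symbols, there are $\theta\in\mathcal K_t$ and a partition of type $(\rho,\kappa,\omega)$ for which*
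$$\mathbb P\Big(\inf_{\|H^{\pm1}\|_{C^s}\le K}\|\hat T-HTH^{-1}\|_{C^k}\ge c\,(\ln n/n)^{\frac{s-k}{2s+d}}\Big)\ge\frac12 .$$

*Proof.* Take $\varepsilon=(\ln n/n)^{1/(2s+d)}$. Let $\mathcal P$ be formed by the interiors of the elements of a Markov partition for $T_0$, of diameter less than $\min(\rho/2,r_0)$ (see [PU]). Let $h_i$ be the homeomorphism near the identity with $h_iT_0=T_ih_i$. We observe $T_i$ through $h_i\mathcal P$.

The boundary of $h_i\mathcal P$ is closed, nowhere dense and forward invariant under $T_i$. It is therefore $\mu$-null. There are finitely many indices $i$ for each $n$, and $h_i\to\mathrm{id}$ uniformly as $n\to\infty$. So for large $n$ these partitions have a common type $(\rho,\kappa,\omega)$.

Let $\mathbb P_i$ be the law of the $n$ symbols, and let $\mathbb P_0$ be that for $(T_0,\mathcal P)$. Put $\gamma=g_0\circ h_i^{-1}$, so that $\sum_{T_iy=x}\gamma(y)=1$. If $x$ has itinerary $u$ under $T_i$, the Markov property and bounded distortion give
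$$\mathbb P_i(u)\asymp\prod_{j<n}g_i(T_i^jx),\qquad\mathbb P_0(u)\asymp\prod_{j<n}\gamma(T_i^jx),$$
with uniform constants. On each fibre of $T_i$, bound the Kullback–Leibler divergence by the $\chi^2$ divergence. This yields
$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\le n\int\ln(g_i/\gamma)\,d\mu+C\le Cn\|g_i-\gamma\|^2_{L^2(\mu)}+C .$$
The function $f(x)=\operatorname{dist}(h_i^{-1}x,x)$ satisfies
$$\lambda f(x)\le f(T_ix)+\operatorname{dist}(T_ix,T_0x).$$
Since $T_i$ preserves $\mu$, we get $\|f\|_{L^2(\mu)}\le Ca\varepsilon^{s+d/2}$. Moreover $|g_i-\gamma|\le C(\operatorname{dist}(S_i,\mathrm{id})+f)$ pointwise. Hence
$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\le Ca^2\ln n+C .$$

Let $\mathcal E_i$ be the event that the infimum in the statement, for $T=T_i$, is less than $c\varepsilon^{s-k}$. Suppose that $\mathcal E_i$ and $\mathcal E_j$ both occur, with diffeomorphisms $H_i$ and $H_j$. Since $k+1\le s$, the map $H=H_j^{-1}H_i$ satisfies (1.10), with a larger $K$, provided $c$ is small. By Lemma 1.3.1, $\sum_i\mathbf 1_{\mathcal E_i}\le N_0$.

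Fano's inequality, that is, the data processing inequality applied to the event $\mathcal E_i$ with $i$ uniform, now gives
$$\frac1N\sum_i\mathbb P_i(\mathcal E_i)\le\frac{Ca^2\ln n+C+\ln2}{\ln(N/N_0)} .$$
We have $\ln N\asymp\ln n$. If $a$ was chosen small at the outset, the right side is below $1/2$ for large $n$. ∎

**Remark 3** Theorems 1.2.6 and 1.3.2 match, logarithm included. For integer $s$ they cover every $k<s$. We do not claim optimality for $s-1<k<s$, for $d=1$, or for singular Gibbs measures.

### 1.4 Observability and the nullity of the asymptotic variance

It remains to see which systems are observable. The next two propositions are counterparts, for Definition 1, of [GRH, Corollaries 2.11 and 2.6]. The translation argument in the second comes from that paper.

**Proposition 1.4.1** *For $3\le r\le\infty$, the maps whose natural system is observable form an open and dense subset of the $C^r$ expanding maps of $M$.*

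*Proof.* The potential depends continuously in $C^1$ on $T\in C^3$ (see [B]). This gives openness.

For density, we may assume that $T$ is $C^\infty$ and that $|\det DT(o)|\neq\deg T$ at a fixed point $o$. Then $g(o)\ne1/\deg T$, so $g$ is not constant. If $d=1$ we are done, because $E\subset\ker dg$.

If $d\ge2$, take a point $x$ with dense orbit, and times $0<j_1<\dots<j_d$ with $dg(T^{j_i}x)\ne0$. Consider $\mu$-preserving diffeomorphisms $S$ near the identity that fix $x,Tx,\dots,T^{j_d}x$. Their derivatives at these points can be prescribed freely in a neighbourhood of the identity in $SL_d(\mathbb R)$. The natural potential of $ST$ is still $g$.

An element of $SL_d(\mathbb R)$ arbitrarily close to the identity can move a nonzero covector out of a given proper subspace. So we can choose the derivatives one after the other to make the $d$ covectors $d(g\circ(ST)^{j_i})(x)$ independent. By Lemma 1.1.1, they all vanish on the space $E(x)$ of $ST$. Hence that space is zero. ∎

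**Definition 3** The *asymptotic variance* of a system is
$$V=\lim_{n\to\infty}\frac1n\operatorname{Var}_\mu\Big(\sum_{j<n}\ln g\circ T^j\Big).$$

Classically, $V=0$ if and only if $\ln g=c+u-u\circ T$ for a constant $c$ and a continuous function $u$ (see [PU]). In that case $\sum_{Ty=x}e^{u(y)}=e^{u(x)-c}$. Evaluating at a maximum and at a minimum of $u$ gives $e^{-c}=\deg T$. All preimages of a maximum point are then maximum points, so $u$ is constant. Thus $V=0$ if and only if $g$ is constant, which is the hypothesis tested in [MD, Section 1.4].

**Proposition 1.4.2** *Let $M=\mathbb T^d$, and assume that the linear part $L$ of $T$ has a characteristic polynomial irreducible over $\mathbb Q$. The system is observable if and only if $V>0$.*

*Proof.* If $g$ is constant, then $E=TM$. Conversely, assume that $E\ne0$, and take a nonconstant $C^1$ path $\gamma$ tangent to $E$. By [Sh], there is a homeomorphism $h$ with $hT=Lh$.

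The deck transformations of $T^j$ preserve $E$. The map $h$ turns them into the translations by elements of $\ker L^j$, and the union of these kernels is dense. Since $g$ is constant along paths tangent to $E$, the function $g\circ h^{-1}$ is constant on every translate of each path $hT^i\gamma=L^ih\gamma$. It is therefore invariant under the closed group generated by the elements $L^i(h\gamma(t)-h\gamma(0))$.

This group is connected, nontrivial and $L$-invariant. By irreducibility it is the whole torus. So $g$ is constant. ∎

**Corollary 1.4.3** *Let $T$ be a $C^\infty$ expanding map of $\mathbb T^d$, $d\ge2$, with irreducible linear part, and consider its natural system.*

1. *If $V>0$, every $C^\infty$ expanding map whose natural system is measurably isomorphic to that of $T$ is smoothly conjugate to $T$. For small $t$ and $k\le s-1$, the minimax $C^k$ rate of reconstruction on the class $\mathcal K_t$ centred at $T$, in the sense of Theorems 1.2.6 and 1.3.2, is $(\ln n/n)^{(s-k)/(2s+d)}$.*
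2. *If $V=0$, there are $C^\infty$ expanding maps arbitrarily close to $T$, and not $C^1$-conjugate to it, whose natural systems produce exactly the same laws of itineraries.*

*Proof.* The first part follows from Proposition 1.4.2 and Theorems 1.1.2, 1.2.6 and 1.3.2.

For the second, take a small $\mu$-preserving diffeomorphism $S$ that fixes a fixed point $o$ of $T$. The function $A\mapsto\operatorname{tr}(A\,DT(o))$ is not locally constant on $SL_d(\mathbb R)$. So we can arrange that the trace of $D(ST)(o)$ differs from the trace of $DT$ at every fixed point. Then $ST$ is not $C^1$-conjugate to $T$. The two maps have the same constant potential, so their topological conjugacy preserves $\mu$. It carries each partition to one with the same law of the itinerary. ∎

For these maps, the nullity of the asymptotic variance considered in [MD] is thus the exact obstruction to recovering the map from its symbols.
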